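# A short convergence proof for a cyclic scheme for equilibrium problems and asymptotically k-strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H09, 47H10

**Keywords:** Asymptotically $k$-strict pseudo-contraction; Equilibrium problem; Fixed point; Weak convergence; Hybrid method

**Abstract.** Kumam, Petrot and Wangkeeree showed that a cyclic iteration in a real Hilbert space converges weakly to a solution of an equilibrium problem that is also fixed by finitely many asymptotically $k$-strict pseudo-contractions. We give a short, self-contained proof under their hypotheses: such a point exists, the bifunction satisfies the usual Blum–Oettli conditions, $\sum(k_m-1)<\infty$, the weights lie in a compact subinterval of $(k,1)$, and the regularization parameters are bounded away from zero. One identity between the residuals $I-T^m$ lets us identify the weak cluster points directly, with no passage through $\|x_n-Tx_n\|\to0$. The same estimates give their criterion for strong convergence. For a bounded solution set, and without the summability condition, they also give their two hybrid theorems.

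## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\phi:C\times C\to\mathbb R$, the *equilibrium problem* asks for a point of

$$EP(\phi)=\{x\in C:\ \phi(x,y)\ge0\text{ for all }y\in C\}.$$

We work under the conditions of Blum and Oettli [1]:

- (A1) $\phi(x,x)=0$ for $x\in C$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$ for $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$ for $x,y,z\in C$;
- (A4) every $\phi(x,\cdot)$ is convex and lower semicontinuous.

Following Qihou [2], call $T:C\to C$ an *asymptotically $k$-strict pseudo-contraction* with sequence $\{k_m\}$ if $0\le k<1$, $1\le k_m\to1$, and

$$\|T^mx-T^my\|^2\le k_m^2\|x-y\|^2+k\|(I-T^m)x-(I-T^m)y\|^2\qquad(x,y\in C,\ m\ge1).\tag{1.1}$$

Its fixed point set is denoted by $F(T)$. Finitely many such mappings can be given a common $k$ and a common $\{k_m\}$ by taking maxima. This preserves the summability of $k_m-1$.

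Kim and Xu [3] studied the modified Mann iteration for one such mapping. Qin, Cho, Kang and Shang [4] treated a finite family by applying, in turn, $T_1,\dots,T_N,T_1^2,\dots,T_N^2,T_1^3,\dots$. Thus step $n\ge0$ uses $T_{i(n)}^{h(n)}$, where

$$n=(h(n)-1)N+i(n)-1,\qquad 1\le i(n)\le N.$$

Ceng, Al-Homidan, Ansari and Yao [5] coupled the Mann iteration for a strict pseudo-contraction with an equilibrium step. Kumam, Petrot and Wangkeeree combined the two schemes and obtained the following result. Our index $n$ is their $n-1$.

**Theorem 1.1** (Kumam, Petrot and Wangkeeree [6, Theorem 3.1]). *Let $\phi$ satisfy (A1)–(A4). Let $T_1,\dots,T_N:C\to C$ satisfy (1.1) with common $k$ and $\{k_m\}$, where $\sum_m(k_m-1)<\infty$. Suppose that $F=EP(\phi)\cap\bigcap_iF(T_i)\ne\emptyset$, that $\{\alpha_n\}\subset[\alpha,\beta]\subset(k,1)$, and that $r_n>0$ with $\liminf r_n>0$. If $x_0\in C$, $u_n\in C$ and*

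$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[1mm] x_{n+1}=\alpha_nu_n+(1-\alpha_n)T_{i(n)}^{h(n)}u_n\end{cases}\qquad(n\ge0),\tag{1.2}$$

*then $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $F$.*

The difficulty is that the iteration controls only residuals of powers whose exponents tend to infinity. The proofs known to us meet it in two stages. A chain of triangle inequalities, going back to Schu [7], first descends from these powers to $\|u_n-T_iu_n\|\to0$. One then applies a demiclosedness principle [3,8], whose usual proof climbs back from $T_i$ to each fixed power $T_i^m$.

In Step 4 of the proof in [6], the second stage is replaced by an appeal to Opial's condition. That computation ends by bounding $\liminf\|x_{n_j}-w\|$ strictly by $L$ times itself, where $L$ is a Lipschitz constant, and this is no contradiction when $L>1$. The demiclosedness principle, quoted there as Lemma 2.5, is what completes the argument.

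In this paper we remove both the descent and the climb. The identity

$$(I-T^m)T^h=(I-T^{h+m})-(I-T^h)\tag{1.3}$$

expresses the residual of any fixed power, at the point $T^hv$, as a difference of two residuals of the kind the iteration controls. Apart from (1.3), the only property of $T$ we need is (1.1) with its square expanded. Sections 2 and 3 contain the whole proof of Theorem 1.1, and they use no lemma of [6]. Sections 4 and 5 derive the three strong convergence theorems of [6] from the same estimates.

The theorems are those of [6], and our contribution is the shorter route. Several ingredients are classical. The inner product form of strict pseudo-contractivity comes from Browder and Petryshyn [9]. Comparing consecutive powers, which corresponds to $m=1$ in (1.3), is Schu's idea [7]. Proving $T^mw\to w$ in order to get $Tw=w$ goes back at least to Bose [10], and Sahu, Xu and Yao [11] state a demiclosedness principle in terms of the residuals of fixed powers. We also use Minty's segment argument as in [1] and Opial's uniqueness argument [12].

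## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\omega_w(x_n)$ for the set of weak subsequential limits of $\{x_n\}$. Sections 2 and 3 take two textbook facts for granted. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.

Under (A1)–(A4), for any $x_n\in H$ and $r_n>0$ there is a point $u_n\in C$ satisfying the first line of (1.2) [1]. This only says that the schemes can be run. Our convergence proofs apply to any sequences satisfying the recursions and do not use it.

Let $T$ satisfy (1.1), and put $A_m=I-T^m$ and $\delta_m=k_m^2-1$. Substituting $T^mx-T^my=(x-y)-(A_mx-A_my)$ into (1.1) gives

$$(1-k)\|A_mx-A_my\|^2\le2\langle A_mx-A_my,x-y\rangle+\delta_m\|x-y\|^2.\tag{2.1}$$

In particular, with $L=(2+\sup_m\delta_m)/(1-k)$,

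$$\|A_mx-A_my\|\le L\|x-y\|.\tag{2.2}$$

Indeed, this is clear if $\|A_mx-A_my\|\le\|x-y\|$. Otherwise the right side of (2.1) is at most $(2+\delta_m)\|A_mx-A_my\|\,\|x-y\|$, and (2.2) follows.

**Lemma 2.1.** *Let $T:C\to C$ be an asymptotically $k$-strict pseudo-contraction. If $\{v_h\}\subset C$ is bounded, $v_{h+1}-v_h\to0$ and $v_h-T^hv_h\to0$, then $\omega_w(v_h)\subset F(T)$.*

**Proof.** Put $z_h=T^hv_h$ and fix $m\ge1$. By (1.3), $A_mz_h=A_{h+m}v_h-A_hv_h$. Hence, by (2.2),

$$\|A_mz_h\|\le L\|v_h-v_{h+m}\|+\|A_{h+m}v_{h+m}\|+\|A_hv_h\|\to0\qquad(h\to\infty).$$

Let $w\in\omega_w(v_h)$. Then $w\in C$, and $z_h\rightharpoonup w$ along a subsequence because $z_h-v_h\to0$. Take $x=w$ and $y=z_h$ in (2.1). Along the subsequence, $A_mw-A_mz_h$ converges strongly to $A_mw$ and $w-z_h\rightharpoonup0$, so the inner product tends to $0$. Therefore

$$(1-k)\|w-T^mw\|^2\le\delta_m\sup_h\|w-z_h\|^2.$$

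Since $\delta_m\to0$, we get $T^mw\to w$. As $T$ is continuous by (2.2), $Tw=\lim_mT^{m+1}w=w$. □

## 3. Weak convergence theorems

We collect the hypotheses shared by all the theorems below.

**(S)** The bifunction $\phi$ satisfies (A1)–(A4). The mappings $T_1,\dots,T_N:C\to C$ satisfy (1.1) with common $k\in[0,1)$ and $1\le k_m\to1$. The set $F=EP(\phi)\cap\bigcap_iF(T_i)$ is nonempty. Finally, $\{\alpha_n\}\subset[\alpha,\beta]\subset(k,1)$, $r_n>0$ and $\liminf r_n>0$.

Given $x_n\in C$, let $u_n\in C$, $e_n$ and $y_n$ satisfy

$$\begin{cases}r_n\phi(u_n,y)+\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ e_n=u_n-T_{i(n)}^{h(n)}u_n,\qquad y_n=u_n-(1-\alpha_n)e_n.\end{cases}\tag{3.1}$$

The scheme (1.2) is then $x_{n+1}=y_n$. Set

$$\varepsilon_n=(1-\alpha_n)\delta_{h(n)},\qquad c=(1-\beta)(\alpha-k)>0,$$

and note that $\varepsilon_n\to0$. The next statement is Theorem 1.1.

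**Theorem 3.1.** *Assume (S) and $\sum_m(k_m-1)<\infty$. Let $x_0\in C$ and $x_{n+1}=y_n$, with $u_n,y_n$ as in (3.1). Then $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $F$.*

**Proof.** There are four steps.

*Step 1. For every $q\in F$,*

$$\|y_n-q\|^2+\|x_n-u_n\|^2+c\|e_n\|^2\le(1+\varepsilon_n)\|x_n-q\|^2.\tag{3.2}$$

By (3.1) and (A2),

$$r_n\phi(y,u_n)\le\langle y-u_n,u_n-x_n\rangle\qquad(y\in C).\tag{3.3}$$

For $y=q$ the left side is nonnegative, so $\|u_n-q\|^2\le\|x_n-q\|^2-\|x_n-u_n\|^2$. Also, (2.1) for $T_{i(n)}$ with $m=h(n)$, $x=u_n$ and $y=q$ gives

$$\begin{aligned}\|y_n-q\|^2&=\|u_n-q\|^2-2(1-\alpha_n)\langle e_n,u_n-q\rangle+(1-\alpha_n)^2\|e_n\|^2\\&\le(1+\varepsilon_n)\|u_n-q\|^2-(1-\alpha_n)(\alpha_n-k)\|e_n\|^2.\end{aligned}$$

These two estimates yield (3.2).

*Step 2. For every $q\in F$, $\lim\|x_n-q\|$ exists. Moreover,*

$$\{x_n\}\text{ is bounded},\qquad x_n-u_n\to0,\qquad e_n\to0,\qquad x_{n+1}-x_n\to0.\tag{3.4}$$

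Since $\sum_n\varepsilon_n\le N\sum_m\delta_m<\infty$, the products $p_n=\prod_{j\ge n}(1+\varepsilon_j)$ are finite and decrease to $1$. By (3.2), $p_n\|x_n-q\|^2$ is nonincreasing, so $\|x_n-q\|$ converges. Letting $n\to\infty$ in (3.2) gives $x_n-u_n\to0$ and $e_n\to0$. Hence $x_{n+1}-x_n=u_n-x_n-(1-\alpha_n)e_n\to0$.

*Step 3. Conditions (3.1) and (3.4) imply $\omega_w(x_n)\subset F$.*

Let $w\in\omega_w(x_n)=\omega_w(u_n)\subset C$, and note that $u_{n+1}-u_n\to0$. Fix $i$, and let $v_h=u_{(h-1)N+i-1}$ be the point to which the scheme applies $T_i^h$. By (3.4), $\{v_h\}$ satisfies the hypotheses of Lemma 2.1 for $T_i$. The indices of $u_n$ and $v_{h(n)}$ differ by less than $N$, so $u_n-v_{h(n)}\to0$. Thus $w\in\omega_w(v_h)\subset F(T_i)$.

Next, (3.3), (3.4), $\liminf r_n>0$ and (A4) give $\phi(y,w)\le0$ for all $y\in C$. For $y\in C$ and $0<t<1$, put $w_t=ty+(1-t)w$. By (A1) and (A4),

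$$0=\phi(w_t,w_t)\le t\phi(w_t,y)+(1-t)\phi(w_t,w)\le t\phi(w_t,y).$$

Dividing by $t$ and using (A3), we obtain $\phi(w,y)\ge0$. Hence $w\in F$.

*Step 4. The set $\omega_w(x_n)$ is a single point.*

Let $w,w'\in\omega_w(x_n)$. By Steps 2 and 3,

$$2\langle x_n,w-w'\rangle=\|x_n-w'\|^2-\|x_n-w\|^2+\|w\|^2-\|w'\|^2$$

converges. Evaluating the limit along two subsequences gives $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, so $w=w'$. The bounded sequence $\{x_n\}$ therefore converges weakly to a point of $F$, and by (3.4) so does $\{u_n\}$, with the same limit. □

**Remark 3.2.** The proof needs no separate demiclosedness principle, no properties of the resolvent of $\phi$, and neither closedness nor convexity of $F$. Steps 1 and 3 use only (S) and their stated premises. They do not involve the rule $x_{n+1}=y_n$ or the summability of $k_m-1$, so they remain available for the hybrid methods below.

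**Remark 3.3.** If $\phi=0$, the choice $y=x_n$ in (3.1) gives $u_n=x_n$. Theorem 3.1 then becomes the weak convergence theorem of Qin, Cho, Kang and Shang [4, Theorem 2.1].

## 4. Strong convergence theorems

**Theorem 4.1** ([6, Theorem 4.1]). *Under the hypotheses of Theorem 3.1, $\{x_n\}$ and $\{u_n\}$ converge strongly to a point of $F$ if and only if $\liminf d(x_n,F)=0$.*

**Proof.** Necessity is clear. For sufficiency, let $w\in F$ be the weak limit of $\{x_n\}$. By Step 2, $\|x_n-q\|\le\sqrt{p_0}\,\|x_m-q\|$ for $q\in F$ and $n\ge m$. The same bound holds for $\|w-q\|$ by weak lower semicontinuity of the norm. Hence

$$\limsup_n\|x_n-w\|\le2\sqrt{p_0}\,\|x_m-q\|.$$

The infimum of the right side over $m$ and $q$ is $0$. Thus $x_n\to w$, and $u_n\to w$ by (3.4). □

We now turn to the hybrid methods. For a nonempty closed convex set $D$, the nearest point $P_Da$ of $D$ to $a$ satisfies $\langle a-P_Da,P_Da-v\rangle\ge0$ for all $v\in D$. Suppose that $F$ is bounded, fix $a\in H$, and define

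$$\rho_n=\sup_{q\in F}\|x_n-q\|,\qquad\theta_n=\varepsilon_n\rho_n^2,$$

$$K_n=\{v\in C:\|y_n-v\|^2\le\|x_n-v\|^2+\theta_n\},\qquad Q_n=\{v\in C:\langle a-x_n,x_n-v\rangle\ge0\}.$$

Boundedness of $F$ is the assumption $\rho_n<\infty$ of [6]. The limit "$\theta_{n-1}\to\infty$" printed there is a misprint for $\theta_{n-1}\to0$, which we prove below. Both $K_n$ and $Q_n$ are closed and convex, since their defining inequalities are affine in $v$.

The next lemma covers both methods. Its projection argument is the standard one [13–15].

**Lemma 4.2.** *Assume (S), and let $F$ be bounded and $a\in H$. Starting from $D_0=C$, let $x_n=P_{D_n}a$, let $u_n,y_n$ satisfy (3.1), and put $D_{n+1}=E_n\cap K_n$, where $E_n$ is either $D_n$ or $Q_n$. Then all the projections are defined, and $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_Fa$, the unique point of $F$ nearest to $a$.*

**Proof.** Suppose that $D_n$ is a closed convex subset of $C$ containing $F$, as is true for $n=0$. Then $x_n$ is defined and $D_n\subset Q_n$. Also $F\subset K_n$ by (3.2). So $D_{n+1}$ is closed and convex, and $F\subset D_{n+1}\subset Q_n\cap K_n$. By induction this holds for all $n$. The definition of $Q_n$ now gives

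$$\|x_n-a\|^2+\|v-x_n\|^2\le\|v-a\|^2\qquad\text{for }v\in F\cup\{x_{n+1}\}.\tag{4.1}$$

Taking $v\in F$ shows that $\{x_n\}$ is bounded, whence $\theta_n\to0$. Taking $v=x_{n+1}$ shows that $\|x_n-a\|$ increases to a finite limit $\ell$ and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in K_n$, we get $y_n-x_{n+1}\to0$, and so $y_n-x_n\to0$. By (3.2), $x_n-u_n\to0$ and $e_n\to0$. Thus (3.4) holds.

Choose $w\in\omega_w(x_n)$. Then $\|w-a\|\le\ell$, and $w\in F$ by Step 3. With $v=w$, (4.1) gives

$$\|w-x_n\|^2\le\ell^2-\|x_n-a\|^2\to0.$$

Hence $x_n\to w$ and $u_n\to w$. Passing to the limit in (4.1), we find $\|w-a\|^2+\|v-w\|^2\le\|v-a\|^2$ for all $v\in F$. So $w$ is the unique point of $F$ nearest to $a$. □

The first application is to the shrinking projection method, which originates in [15].

**Theorem 4.3** ([6, Theorem 4.3]). *Assume (S), and let $F$ be bounded and $a\in H$. Put $C_0=C$, $x_n=P_{C_n}a$ and $C_{n+1}=C_n\cap K_n$, with $u_n,y_n$ as in (3.1). Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_Fa$.*

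**Proof.** Take $E_n=D_n$ in Lemma 4.2. □

## 5. The CQ method

The second application is to a method of the type studied in [13,14].

**Theorem 5.1** ([6, Theorem 5.1]). *Assume (S), and let $F$ be bounded and $a=x_0\in C$. Put $x_{n+1}=P_{K_n\cap Q_n}x_0$, with $u_n,y_n$ as in (3.1). Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_Fx_0$.*

**Proof.** Since $x_0=P_Ca$, this is Lemma 4.2 with $E_n=Q_n$. □

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[2] L. Qihou, Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings, Nonlinear Anal. 26 (1996) 1835–1842.

[3] T.H. Kim, H.K. Xu, Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions, Nonlinear Anal. 68 (2008) 2828–2836.

[4] X. Qin, Y.J. Cho, S.M. Kang, M. Shang, A hybrid iterative scheme for asymptotically k-strict pseudo-contractions in Hilbert spaces, Nonlinear Anal. 70 (2009) 1902–1911.

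[5] L.C. Ceng, S. Al-Homidan, Q.H. Ansari, J.C. Yao, An iterative scheme for equilibrium problems and fixed point problems of strict pseudo-contraction mappings, J. Comput. Appl. Math. 223 (2009) 967–974.

[6] P. Kumam, N. Petrot, R. Wangkeeree, A hybrid iterative scheme for equilibrium problems and fixed point problems of asymptotically k-strict pseudo-contractions, J. Comput. Appl. Math. 233 (2010) 2013–2026.

[7] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, J. Math. Anal. Appl. 158 (1991) 407–413.

[8] M.O. Osilike, A. Udomene, D.I. Igbokwe, B.G. Akuchu, Demiclosedness principle and convergence theorems for k-strictly asymptotically pseudocontractive maps, J. Math. Anal. Appl. 326 (2007) 1334–1345.

[9] F.E. Browder, W.V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, J. Math. Anal. Appl. 20 (1967) 197–228.

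[10] S.C. Bose, Weak convergence to the fixed point of an asymptotically nonexpansive map, Proc. Amer. Math. Soc. 68 (1978) 305–308.

[11] D.R. Sahu, H.K. Xu, J.C. Yao, Asymptotically strict pseudocontractive mappings in the intermediate sense, Nonlinear Anal. 70 (2009) 3502–3511.

[12] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[13] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[14] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003) 372–379.

[15] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.
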